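# Minimax Regret for Multi-Armed Bandits in Correlated Markovian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the bandit problem of Fiez, Sekar, and Ratliff (2018). In this problem all arms drive one hidden Markov chain, and smoothed rewards are observed after epochs of linearly growing length. Their EpochUCB algorithm has regret $O(\log n)$ for fixed reward gaps and $O(\sqrt{n\log n})$ in the worst case over $n$ epochs. We show that under time-averaged feedback the minimax regret is
$$(1+o(1))\,(m-1)\sqrt{(2H+1)\log(n)/\zeta},$$
where $m$ is the number of arms, $\zeta$ is the growth rate of the epochs, and $H$ bounds the span of a bias function. Under discount-averaged feedback with discount factor $\gamma<1$ and mixing time $M$, the minimax regret is $\Theta(\sqrt{\min\{1,M(1-\gamma)\}\,mn})$. We also find the price of not knowing $H$, and the minimax rate when regret is counted per iteration. The exact constant comes from a Hoeffding inequality whose variance proxy is linear in $H$, with the optimal coefficient.

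## 1 Introduction

A platform that interacts repeatedly with a user changes the user it is trying to learn about. Fiez, Sekar, and Ratliff (2018), henceforth FSR, model this with a hidden state whose transition matrix depends on the arm being played. The decision-maker holds an arm for an epoch and then sees an average of the rewards earned in it. Each further pull of an arm lasts longer than the one before.

FSR prove logarithmic gap-dependent regret and describe this order as tight, by analogy with independent rewards. Three features of the model make the analogy fail.

***Growing Precision.*** A time average over a long epoch is more accurate than one over a short epoch. After $N$ pulls, the mean of an arm can be estimated to order $1/N$ rather than $1/\sqrt N$.

***Cancelling Transients.*** The chain does not restart when the same arm is pulled twice in a row. Convergence to stationarity need only be paid for when the arm changes.

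***Variance of Correlated Rewards.*** The variance of a long sum of rewards is at most linear in the memory of the chain. A direct use of the Azuma–Hoeffding inequality charges for its square.

Our aim is to account for all three exactly.

### 1.1 Contributions and Organization

We ask: *what is the smallest worst-case regret attainable in a correlated Markovian environment with smoothed feedback?* We answer with an anytime index policy, BlockUCB, and matching lower bounds. In the table, $V=2H+1$, $\kappa=\min\{1,M(1-\gamma)\}$, and the $\Delta_j$ are the reward gaps.

| Feedback and horizon | Earlier upper bounds | Minimax regret (this paper) |
|---|---|---|
| Time-averaged, $n$ epochs | $O(\sum_j\log(n)/\Delta_j)$ and $O(\sqrt{mn\log n})$ (FSR) | $(1+o(1))(m-1)\sqrt{V\log(n)/\zeta}$ |
| Discount-averaged, $n$ epochs | $O(\sqrt{mn\log n})$ (FSR) | $\Theta(\sqrt{\kappa mn})$ |
| Time-averaged, $T$ iterations | $O(V\sqrt{mT\log T})$ (Azar et al., 2013); $O(\sqrt{T\log T})$ in a related model (Hira et al., 2026) | $\Theta(\sqrt{VmT})$ |

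The first row is the main result (Theorems 6 and 7). It holds uniformly over the gaps, yet is of smaller order than even the gap-dependent bound of FSR. It uses their epoch lengths, feedback and regret, and needs no more prior knowledge than EpochUCB. With no prior knowledge, regret $O(\varphi(n)\sqrt{\log n})$ is attainable for arbitrarily slowly diverging $\varphi$, but not for bounded $\varphi$ (Theorem 9).

Section 2 states the problem, Section 3 gives the results, and Section 4 lists open questions. Appendix A collects notation, and Appendix B contains the complete proofs.

### 1.2 Background and Related Work

FSR is the closest work. Mazumdar et al. (2017) and Rubies-Royo et al. (2020) obtain logarithmic regret per epoch for the similar problem of selecting an expert in a Markov decision process. We know of no sublogarithmic guarantee in this line of work.

Two related papers count regret per iteration. Azar et al. (2013) select among policies by pooling rewards over episodes of doubling length, with one bias charge per episode. We adopt that estimator. Their bound needs only the span of the best policy, whereas ours uses a bound for every arm. Hira et al. (2026) study arms with separate hidden chains and reward-triggered decision times. Given a bias bound, they obtain $O(\log T)$ instance-dependent and $O(\sqrt{T\log T})$ worst-case regret. Without one, they show that rarely switching algorithms incur $\omega(\log T)$ regret.

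Theorem 9 is an analogue of this last result and of one by Ashutosh et al. (2021). Its device of slowly inflating the confidence window also appears in Gai et al. (2010) and Azar et al. (2013).

Hoeffding bounds obtained from the Poisson equation and Azuma's inequality have a variance proxy quadratic in the bias span or a bound on it (Glynn and Ormoneit, 2002; Azar et al., 2013). Average-reward reinforcement learning obtains linear dependence, up to constants, through Bernstein bounds (e.g., Boone and Zhang, 2024). León and Perron (2004) and Fan et al. (2021) give the sharp proxy in terms of the *spectral gap*, by comparison with a two-state chain. Lemma 2 shows that the same chain is extremal for the bias span. Lemma 4 follows the blocked martingale method of Paulin (2015).

BlockUCB combines the geometric blocks of UCB2 (Auer et al., 2002a) with the exploration term of MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). The lower bounds adapt the changes of measure of Lai and Robbins (1985) and Auer et al. (2002b), and use slow two-state chains as in Jaksch et al. (2010).

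## 2 Preliminaries

Throughout, $m,n\ge2$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. We also write $\log_+x=\max\{0,\log x\}$ and $\operatorname{sp}(f)=\max f-\min f$.

### 2.1 Problem Statement

An instance consists of a finite state space $\Theta$, an initial distribution, and $m$ arms. If arm $j$ is played at iteration $t$, a reward $r_t\in[0,1]$ is drawn from a law that depends on $(j,\theta_t)$ and has mean $\bar r_j(\theta_t)$. Independently, the state moves to $\theta_{t+1}\sim P_j(\theta_t,\cdot)$.

**Assumption 1.** Every $P_j$ is irreducible and aperiodic.

Let $\pi_j$ be the stationary distribution of $P_j$. Put $\mu_j=\sum_\theta\pi_j(\theta)\bar r_j(\theta)$, $\mu_*=\max_j\mu_j$, and $\Delta_j=\mu_*-\mu_j$.

In epoch $k$ the policy holds an arm $\alpha(k)$ during iterations $t_k,\dots,t_{k+1}-1$. The $i$-th pull of an arm lasts $\tau(i)=\tau_0+\zeta(i-1)$ iterations, where $\tau_0$ and $\zeta$ are positive integers. Its first $N$ pulls therefore last
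$$S(N)=\tau_0N+\zeta N(N-1)/2$$
iterations.

**Reward Models.** The only observation in epoch $k$ is
$$X_k=\sum_{t=t_k}^{t_{k+1}-1}w_tr_t,\qquad w_t\propto\gamma^{t_{k+1}-1-t},$$
with weights summing to one over the epoch. Feedback is *time-averaged* if $\gamma=1$ and *discount-averaged* if $\gamma\in(0,1)$.

**Definition (Regret).** Let $T_j(n)$ count the pulls of arm $j$ in $n$ epochs. The regret and the pseudo-regret are
$$R(n)=n\mu_*-\mathbb E\sum_{k=1}^nX_k,\qquad \bar R(n)=\sum_j\Delta_j\,\mathbb E T_j(n).$$
For a class $\mathcal C$ of instances, $R^*(n;\mathcal C)$ is the infimum over policies of the supremum of $R(n)$ over $\mathcal C$.

**Instance Classes.** The function $g_j=\sum_{t\ge1}(P_j^t\bar r_j-\mu_j)$ measures the effect of the current state on later rewards. It satisfies
$$P_j(\bar r_j+g_j)=\mu_j+g_j.\tag{1}$$
We use two classes, neither of which limits the number of states.

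- $\mathcal H(H)$ contains the instances with $\operatorname{sp}(g_j)\le H$ for all $j$. We write $V=2H+1$. Independent rewards correspond to $H=0$.
- $\mathcal M(M)$, for an integer $M\ge1$, contains the instances in which any two rows of each $P_j^M$ are within total variation distance $1/2$.

On $\mathcal M(M)$, submultiplicativity of the Dobrushin coefficient gives
$$\operatorname{sp}(P_j^t\bar r_j)\le2^{-\lfloor t/M\rfloor},\tag{2}$$
so $\mathcal M(M)\subset\mathcal H(2M-1)$.

**Remark.** FSR also assume that the multiplicative reversiblization of each $P_j$ is irreducible. EpochUCB is then given constants $C_j$ and $\lambda_j<1$ for which $\|P_j^t(\theta,\cdot)-\pi_j\|_{\rm TV}\le C_j\lambda_j^t$. Such an instance lies in $\mathcal M(M)$ with $M=\max_j\lceil\log(4C_j)/(1-\lambda_j)\rceil$. Thus the inputs of EpochUCB suffice for all our algorithms.

#### 2.1.1 Discussion of Regret Notion

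The regret $R(n)$ is that of FSR. It gives every epoch the same weight although later epochs are longer, and the rate $\sqrt{\log n}$ depends on this convention. Theorem 10 treats the regret in which every iteration has the same weight.

### 2.2 Technical Challenges and Insufficiency of Existing Methods

A better analysis of EpochUCB could not give our result.

**Example (Worst Case of EpochUCB).** Let $\gamma=1$. Take two arms with uniform transition matrices and constant rewards $1/2+\Delta$ and $1/2$, where $\Delta=\sqrt{\log(n)/n}$. At epoch $k$, the EpochUCB window of an arm with $N$ pulls is $\sqrt{6\log(k)/N}$ plus a nonnegative term of order $\log(1+N)/N$.

Suppose $T_2(n)\le n/10$. The last pull of arm 1 then occurs at some epoch $k\ge0.9n$, and requires
$$\Delta+O(\log(n)/n)+\sqrt{6\log(k)/(0.9n-1)}\ge\sqrt{60\log(k)/n}.$$
This fails for large $n$. Hence $R(n)\ge\sqrt{n\log n}/10$.

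There is a second obstacle. Bounding the transient of each epoch separately gives only $|R(n)-\bar R(n)|=O(\log n)$. That error exceeds the quantity we want to determine, so it must be reduced in both the upper and the lower bound.

## 3 Regret Analysis

We first compare regret with pseudo-regret and develop the concentration bounds. We then analyze BlockUCB. Conditioning on "the past" always includes the current hidden state.

### 3.1 Regret Decomposition

**Proposition 1 (Regret Decomposition).**

(a) *Suppose a policy commits to a number of consecutive epochs on arm $j$, beginning with its $i$-th pull. Given the past, the expectation of $\sum(\mu_j-X_k)$ over these epochs has absolute value at most $V/\tau(i)$ on $\mathcal H(H)$ with $\gamma=1$. It has absolute value at most $2M/\tau(i)$ on $\mathcal M(M)$ with any $\gamma$.*

(b) *Let $\gamma=1$, and let $Q$ count the pulls of suboptimal arms in $n$ epochs. On $\mathcal H(H)$, every policy satisfies*
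$$|R(n)-\bar R(n)|\le mV\big(1+\log(1+\mathbb EQ)\big).$$

*Proof.* Put $h_j=\bar r_j+g_j$. By (1), $\mu_j-\bar r_j=P_jh_j-h_j$, and $\operatorname{sp}(h_j)\le H+1\le V$. If arm $j$ is played from iteration $t$ to $t'-1$, with $t'$ fixed at time $t$, then
$$\mathbb E\Big[\sum_{u=t}^{t'-1}(\mu_j-r_u)\,\Big|\,\text{past}\Big]=\mathbb E\big[h_j(\theta_{t'})-h_j(\theta_t)\mid\text{past}\big].\tag{3}$$
For $\gamma=1$ we may therefore replace $\mu_{\alpha(k)}-X_k$, in expectation, by
$$G_k=\frac{h_{\alpha(k)}(\theta_{t_{k+1}})-h_{\alpha(k)}(\theta_{t_k})}{t_{k+1}-t_k}.$$
Over consecutive epochs on one arm, the numerators have partial sums in $[-V,V]$ and the denominators increase. Abel summation gives $|\sum G_k|\le V/\tau(i)$ on every path. This proves the first claim of (a).

Each arm has at most $Q+1$ maximal runs of consecutive epochs, and its $q$-th run begins with an epoch of length at least $q$. Summing $V/q$ and applying Jensen's inequality proves (b).

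For general $\gamma$, the weights are nondecreasing within each epoch. The first $u$ iterations of the committed epochs thus have total weight at most $u/\tau(i)$. Number these iterations from $0$. By (2) and Abel summation, the absolute expectation in (a) is at most
$$\sum_tw_t2^{-\lfloor t/M\rfloor}\le\frac1{\tau(i)}\sum_{t\ge0}2^{-\lfloor t/M\rfloor}=\frac{2M}{\tau(i)}.\qquad\blacksquare$$

Hira et al. (2026) prove a comparison like (b) for rarely switching algorithms. Here the growing epochs make it valid for every policy, as our lower bound requires.

### 3.2 Preliminaries for Algorithm-Based Regret Bounds

The following inequality is the main tool.

**Lemma 2 (Hoeffding Inequality for Bounded Span).** *Let $r_t\in[0,1]$ and $g_t\in[0,H]$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Suppose that for some $\mu\in[0,1]$,*
$$\mathbb E[r_t+g_t\mid\mathcal F_{t-1}]=\mu+g_{t-1},\qquad 1\le t\le T.$$
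*Then for all $s\in\mathbb R$ and $\varepsilon>0$,*
$$\mathbb E\Big[e^{s\sum_{t=1}^T(r_t-\mu)}\,\Big|\,\mathcal F_0\Big]\le\exp\Big((1+\varepsilon)\frac{VTs^2}{8}+\Big(1+\frac1\varepsilon\Big)H|s|\Big).$$

The usual argument places $g_t$ in the exponent, which produces $H^2$. The proof in Appendix B.1 instead multiplies the exponential by an affine function of $g_t$.

The coefficient $V$ is optimal. To see this, let $\Theta=\{0,1\}$, let the reward equal the state, and set
$$P_j(\theta,1)=\lambda\theta+(1-\lambda)\mu_j,\qquad\lambda=\frac H{H+1}.\tag{4}$$
Here $g_j(\theta)=H(\theta-\mu_j)$, so the span is $H$. At $\mu_j=1/2$ the asymptotic variance of the rewards is $(1+\lambda)/(4(1-\lambda))=V/4$.

Our algorithm plays each arm in uninterrupted *blocks* of predetermined lengths. By convention, an event about the $\ell$-th block of an arm includes the requirement that this block is eventually played.

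**Lemma 3 (Time-Averaged Feedback).** *On $\mathcal H(H)$, let $\hat\mu$ be the mean of the $S$ instantaneous rewards in the first $\ell$ blocks of arm $j$. For $0<\varepsilon\le1$, $z\ge0$, and either sign,*
$$\mathbb P\Big(\pm(\hat\mu-\mu_j)\ge\frac{\ell V}{\varepsilon S}+z\sqrt{\frac{(1+\varepsilon)V}{4S}}\Big)\le e^{-z^2/2}.$$

When $\gamma=1$, the policy can compute $\hat\mu$ by weighting each observation by its epoch length.

**Lemma 4 (Discount-Averaged Feedback).** *On $\mathcal M(M)$, let $Y$ be the sum of the observations from $N$ committed consecutive epochs on one arm, each of length at least $\tau$. Conditionally on the past, for all $s\in\mathbb R$,*
$$\mathbb E e^{s(Y-\mathbb EY)}\le\exp\big(\tfrac98s^2N(M/\tau+2\kappa)\big).$$

These lemmas are proved in Appendices B.1 and B.2.

### 3.3 BlockUCB Algorithm Analysis

We describe the algorithm in *rounds*. A round is an epoch, except in Theorem 10, where it is an iteration.

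Fix $\varepsilon\in(0,1/4]$ and integers $0=N_0<N_1<\cdots$ with $N_{\ell+1}\le8N_\ell$ for $\ell\ge1$. Block $\ell$ of an arm consists of its rounds $N_{\ell-1}+1,\dots,N_\ell$. Let $\hat\mu_{j,\ell}$ be an estimate computed from the first $\ell$ blocks of arm $j$. Given scales $\sigma_\ell>0$ and thresholds $a_\ell\ge1$, the confidence window is
$$c_\ell(k)=\sigma_\ell\Big(1+\sqrt{2(1+\varepsilon)\log_+(k/a_\ell)}\Big).$$

> **Algorithm 1 (BlockUCB).**
> 1. Play the first block of every arm.
> 2. Let $k$ be the number of completed rounds, and $\ell_j$ the number of completed blocks of arm $j$.
> 3. Play the next block of an arm maximizing $\hat\mu_{j,\ell_j}+c_{\ell_j}(k)$. Return to step 2.

The scales will be chosen so that, for all $j$, $\ell$, $z\ge0$, and either sign,
$$\mathbb P\big(\pm(\hat\mu_{j,\ell}-\mu_j)\ge\sigma_\ell(1+z)\big)\le e^{-z^2/2}.\tag{5}$$

**Proposition 5 (Pseudo-Regret of BlockUCB).** *Under (5), for every $d\ge0$,*
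$$\bar R(n)\le nd+mN_1+\frac{13}{\varepsilon^2}\sum_{\ell\ge1}\sigma_\ell\min\{n,a_\ell\}+\sum_{j:\Delta_j>d}\Delta_j\sum_{\ell\ge1}(N_{\ell+1}-N_\ell)\,q_\ell(\Delta_j),\tag{6}$$
*where $q_\ell(\Delta)=\mathbf 1\{\sigma_\ell+c_\ell(n)>(1-2\varepsilon)\Delta\}+\exp(-\varepsilon^2\Delta^2/(2\sigma_\ell^2))$.*

The proof is in Appendix B.3.

#### 3.3.1 Time-Averaged Reward Feedback

Use the estimator of Lemma 3. With $\rho=\sqrt{V/\zeta}$, set
$$N_1=\Big\lceil\frac{3(1+\rho)}{\varepsilon^2}\Big\rceil,\quad N_{\ell+1}=\lceil(1+\varepsilon)N_\ell\rceil,\quad\sigma_\ell=\frac{(1+\varepsilon)\rho}{\sqrt2\,N_\ell},\quad a_\ell=1.\tag{7}$$

**Theorem 6 (Gap-Independent Regret Bound).** *Let $\gamma=1$. On every instance in $\mathcal H(H)$ and for every $n$, BlockUCB with (7) satisfies*
$$R(n)\le(1+13\varepsilon)(m-1)\sqrt{\frac{V\log n}{\zeta}}+\frac{Cm}{\varepsilon^2}\Big(1+\sqrt{\frac V\zeta}\Big),$$
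*where $C$ is a universal constant.*

The complete proof is in Appendix B.4.

*Proof (sketch).* After $N$ pulls the window is about $\rho\sqrt{\log n}/N$. An arm with gap $\Delta$ is therefore pulled about $\rho\sqrt{\log n}/\Delta$ times, and the gap cancels from its regret. The transient costs of its blocks form a geometric series. ∎

**Theorem 7 (Exact Minimax Regret).** *Let $\gamma=1$. For all fixed $m$, $H\ge0$, $\tau_0$ and $\zeta$,*
$$\lim_{n\to\infty}\frac{R^*(n;\mathcal H(H))}{\sqrt{\log n}}=(m-1)\sqrt{\frac{2H+1}{\zeta}}.$$

The complete proof is in Appendix B.5.

*Proof (sketch).* In the chains (4), one iteration carries information about $2\Delta^2/V$ for detecting a small change $\Delta$ in the mean. A policy with subpolynomial regret must gather information about $\log n$ on each suboptimal arm. Solving $(\zeta N^2/2)(2\Delta^2/V)=\log n$ gives $\Delta N=\rho\sqrt{\log n}$. By Proposition 1(b), transients cannot offset this loss. ∎

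#### 3.3.2 Discount-Averaged Reward Feedback

Now take $\rho=\sqrt{M/\zeta}$, $\varepsilon=1/4$, and
$$N_\ell=2^\ell\lceil\rho\rceil,\qquad\sigma_\ell=5\max\big\{\rho/N_\ell,\sqrt{\kappa/N_\ell}\big\}.\tag{8}$$
Let $\hat\mu_{j,\ell}$ be the plain mean of the observations from pulls $N_\ell/2+1,\dots,N_\ell$.

**Theorem 8 (Regret under Discounting).** *Let $\gamma\in(0,1)$, and consider BlockUCB with (8) on $\mathcal M(M)$.*

(a) *If $a_\ell=1$ for all $\ell$, then*
$$R(n)\lesssim\sum_{j:\Delta_j>0}\frac{\kappa\log n}{\Delta_j}+m\Big(1+\sqrt{\frac{M\log n}\zeta}\Big).$$

(b) *If $a_\ell=mN_\ell$ when $N_\ell\ge\rho^2/\kappa$, and $a_\ell=1$ otherwise, then*
$$R(n)\lesssim\sqrt{\kappa mn}+m\Big(1+\sqrt{\frac{M\log n}\zeta}\Big).$$

(c) *Conversely, for fixed $m,M,\gamma,\tau_0,\zeta$ and all sufficiently large $n$, we have $R^*(n;\mathcal M(M))\gtrsim\sqrt{\kappa mn}$.*

The complete proof is in Appendix B.6.

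*Proof (sketch).* A discounted observation effectively averages $1/(1-\gamma)$ iterations, however long the epoch is. Its variance can therefore level off at order $\kappa$. Early blocks behave as in Theorem 6, and later blocks behave as in an ordinary bandit with variance $\kappa$. ∎

#### 3.3.3 Discussion of Regret Bounds

FSR obtain the same orders of regret for both types of feedback. Theorems 7 and 8 separate them: the minimax order is $\sqrt{\log n}$ at $\gamma=1$ and $\sqrt n$ at every fixed $\gamma<1$.

In both lower bounds, any two states have a common successor, so the instances also satisfy the second assumption of FSR. For the chains (4), their parameter $\lambda_j$ equals $\lambda$, and $V=(1+\lambda)/(1-\lambda)$.

### 3.4 Unknown Span and Regret per Iteration

**Theorem 9 (Unknown Span).** *Let $\gamma=1$.*

(a) *Let $\varphi\ge1$ be nondecreasing and unbounded. Run BlockUCB with (7) computed for $V=1$ and $\varepsilon=1/4$, and multiply $c_\ell(k)$ by $\varphi(k)$. For every $H$, on all of $\mathcal H(H)$,*
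$$R(n)\lesssim m\varphi(n)\sqrt{\log(n)/\zeta}+mV+k_0,\qquad k_0=\min\{k:\varphi(k)\ge V\}.$$

(b) *No single policy has $R(n)=O(\sqrt{\log n})$ on every instance, even if the constant may depend on the instance.*

Finally, let $R_{\rm it}(T)=T\mu_*-\mathbb E\sum_{t=1}^Tr_t$ be the regret after $T$ iterations.

**Theorem 10 (Regret per Iteration).** *Let $\gamma=1$. There is a tuning of BlockUCB that, on $\mathcal H(H)$ and for all $T$, satisfies*
$$R_{\rm it}(T)\lesssim\sqrt{VmT}+m(\tau_0+\zeta).$$
*For $T\ge mV$, every policy has $R_{\rm it}(T)\ge\sqrt{VmT}/128$ on some instance in $\mathcal H(H)$.*

The proofs are in Appendices B.7 and B.8.

**Remark.** The upper bounds for $\gamma=1$ use only a solution of (1) with span at most $H$. They therefore also cover arms with separate hidden chains that are unichain when played. In particular, Theorem 10 removes the factor $\sqrt{\log T}$ from the worst-case bound of Hira et al. (2026) when decision times are unconstrained. It does not cover their reward-triggered decision times.

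## 4 Conclusion and Future Work

We have determined the minimax regret of the correlated Markovian bandit problem, with its leading constant under time averaging and up to universal constants under discounting. Two questions remain. One is the exact constant for $\gamma<1$. The other is whether Theorem 6 survives when the span is bounded only for the best arm, as in Azar et al. (2013).

## Appendix A. Notation Table

| Notation | Meaning |
|---|---|
| $\tau(i)$, $S(N)$ | Length of the $i$-th pull, and of the first $N$ pulls |
| $X_k$, $w_t$ | Observation in epoch $k$, and weight of iteration $t$ |
| $R$, $\bar R$, $R^*$ | Regret, pseudo-regret, minimax regret |
| $H$, $V$ | Bound on $\operatorname{sp}(g_j)$, and $2H+1$ |
| $M$, $\kappa$ | Mixing time bound, and $\min\{1,M(1-\gamma)\}$ |
| $N_\ell$ | Rounds in the first $\ell$ blocks of an arm |
| $\sigma_\ell$, $a_\ell$, $c_\ell(k)$ | Scale, threshold, confidence window |

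## Appendix B. Proofs

We use the lemma of Hoeffding (1963): if $Z$ lies in an interval of length $b$, then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2b^2/8}$.

### B.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Replacing $(r_t,g_t,\mu)$ by $(1-r_t,H-g_t,1-\mu)$ if necessary, we may assume $s>0$. Put $x=\mu+(1+\varepsilon)Vs/8$. We must show that
$$\mathbb E\big[e^{s\sum r_t}\mid\mathcal F_0\big]\le e^{sxT+(1+1/\varepsilon)Hs}.$$
This is trivial if $x\ge1$. Otherwise define
$$B=e^{sx},\qquad p=\frac{B-1}{e^s-1}\in(0,1),\qquad\nu=p\Big(1-H\Big(\frac{e^s}B-1\Big)\Big),\qquad y=\frac{B\nu}{B-1}.$$

Hoeffding's lemma for a Bernoulli$(p)$ variable gives $B=1+p(e^s-1)\le e^{sp+s^2/8}$. Hence $p\ge x-s/8$. Also, since $B+e^s/B\ge2e^{s/2}$,
$$p\Big(\frac{e^s}B-1\Big)=\frac{e^s+1-B-e^s/B}{e^s-1}\le\frac{(e^{s/2}-1)^2}{e^s-1}=\tanh\frac s4\le\frac s4.$$
Together these give
$$p\ge\nu\ge x-\frac s8-\frac{Hs}4=\mu+\frac{\varepsilon Vs}8>0.\tag{9}$$
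In particular $y>0$.

We claim that
$$e^{sr}(y+g)\le y+B(r+g)\qquad\text{for all }(r,g)\in[0,1]\times[0,H].\tag{10}$$
The left side minus the right side is convex in $r$ and affine in $g$, so it suffices to check the corners.

- At $r=0$, the claim follows from $B\ge1$.
- At $(1,0)$, it reads $(e^s-1)y\le B$. This holds because $(e^s-1)y=B\nu/p$.
- At $(1,H)$, it is an equality, because $B\nu/p+e^sH=B(1+H)$.

By (10), $\mu\le\nu$, and the identity $y+B\nu=By$,
$$\mathbb E[e^{sr_t}(y+g_t)\mid\mathcal F_{t-1}]\le y+B(\nu+g_{t-1})=B(y+g_{t-1}).$$
Iterating, and using $0\le g_t\le H$, we get
$$\mathbb E\big[e^{s\sum r_t}\mid\mathcal F_0\big]\le B^T\,\frac{y+H}y\le e^{sxT+H/y}.$$
Finally, (9) gives $1/y=(1-e^{-sx})/\nu\le sx/\nu\le(1+1/\varepsilon)s$. ∎

*Proof of Lemma 3.* Consider a block of $T$ iterations on arm $j$, and condition on everything through its first reward. By (1), the remaining rewards satisfy the hypothesis of Lemma 2 with $g_t=g_j(\theta_t)-\min g_j$. The first reward contributes a factor of at most $e^{|s|}$, and $1+(1+1/\varepsilon)H\le V/\varepsilon$. So from any past,
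$$\mathbb E\exp\Big(s\sum_{\rm block}(r_t-\mu_j)\Big)\le\exp\big((1+\varepsilon)VTs^2/8+V|s|/\varepsilon\big).$$
Conditioning successively at the starts of blocks $\ell,\ell-1,\dots,1$ gives
$$\mathbb E\big[\mathbf 1\{\text{block }\ell\text{ is played}\}\,e^{sS(\hat\mu-\mu_j)}\big]\le\exp\big((1+\varepsilon)VSs^2/8+\ell V|s|/\varepsilon\big).$$
Apply Markov's inequality with $s=\pm2z/\sqrt{(1+\varepsilon)VS}$. ∎

### B.2 Proof of Lemma 4

Split the iterations into consecutive windows of length $M$, the last possibly shorter. Let $W_q$ be the total weight of window $q$, so that $\sum_qW_q=N$.

Each single weight is at most $(1-\gamma)/(1-\gamma^\tau)\le1/\tau+1-\gamma$. A window also meets at most $M/\tau+2$ epochs, each of total weight one. Combining the two bounds gives $W_q\le M/\tau+2\kappa$.

Reveal the states and rewards one window at a time. By (2), given the earlier windows, the $q$-th increment of the Doob martingale of $Y$ lies in an interval of length
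$$b_q=W_q+\sum_{p>q}2^{-(p-q-1)}W_p.$$
The coefficients sum to at most $3$. Young's convolution inequality therefore gives
$$\sum_qb_q^2\le9\sum_qW_q^2\le9N(M/\tau+2\kappa).$$
Apply Hoeffding's lemma to each increment. ∎

### B.3 Proof of Proposition 5

Arms with $\Delta_j\le d$ cost at most $nd$ in total, and first blocks cost at most $mN_1$. Fix an optimal arm $*$ and put
$$Z_\ell(x)=(\mu_*-\hat\mu_{*,\ell}-c_\ell(x))_+,$$
with $Z_\ell=0$ if its block $\ell$ is never played.

Consider a remaining round $k\le n$, lying in block $\ell+1$ of arm $j$. This block was chosen after $k'\ge N_\ell$ rounds and has length at most $7N_\ell$, so $k/8\le k'\le n$. There are two cases.

**Case 1: the index of $j$ at $k'$ was at least $\mu_*-\varepsilon\Delta_j$.** Since $c_\ell$ is nondecreasing,
$$\hat\mu_{j,\ell}-\mu_j\ge(1-\varepsilon)\Delta_j-c_\ell(n).$$
If the indicator in $q_\ell(\Delta_j)$ vanishes, the right side is at least $\sigma_\ell+\varepsilon\Delta_j$. By (5), the event thus has probability at most $q_\ell(\Delta_j)$. These rounds contribute the last term of (6).

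**Case 2: the index was smaller.** The index of arm $*$ was then also below $\mu_*-\varepsilon\Delta_j$. Hence $\Delta_j\le\varepsilon^{-1}\sum_{\ell'}Z_{\ell'}(k/8)$. By (5), for every $\ell$ and $z\ge0$,
$$\mathbb P(Z_\ell(x)>\sigma_\ell z)\le\min\{1,(a_\ell/x)^{1+\varepsilon}\}\,e^{-z^2/2}.$$
Integrate over $z$, and bound the sum over $k$ by an integral. This gives
$$\sum_{k\le n}\mathbb EZ_\ell(k/8)\le\sqrt{\pi/2}\;\sigma_\ell\min\{n,8a_\ell(1+1/\varepsilon)\}\le\frac{13}\varepsilon\,\sigma_\ell\min\{n,a_\ell\}.$$
These rounds contribute the third term of (6). ∎

We record three evaluations of this bound. For a set $\mathcal L$ of block indices, let $\Gamma(\mathcal L)$ denote the last two terms of (6) with $\ell$ restricted to $\mathcal L$.

**Lemma 11.** *Let $\varepsilon=1/4$ and $5/4\le N_{\ell+1}/N_\ell\le8$.*

(a) *If $\sigma_\ell=v/N_\ell$ and $a_\ell=1$ on $\mathcal L$, then $\Gamma(\mathcal L)\lesssim mv\sqrt{\log n}$.*

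(b) *If $\sigma_\ell=\sqrt{v/N_\ell}$ and $a_\ell=1$ on $\mathcal L$, then $\Gamma(\mathcal L)\lesssim\sqrt v+\sum_{j:\Delta_j>0}v\log(n)/\Delta_j$.*

(c) *If $\sigma_\ell=\sqrt{v/N_\ell}$ and $a_\ell=mN_\ell$ on $\mathcal L$, and $d=\sqrt{vm/n}$, then $nd+\Gamma(\mathcal L)\lesssim\sqrt{vmn}$.*

*Proof.* For every nonincreasing $F\ge0$,
$$\sum_\ell(N_{\ell+1}-N_\ell)F(N_\ell)\le\int_0^\infty F(x/8)\,dx.\tag{11}$$
The exponential part of $q_\ell(\Delta)$ therefore accounts for $\lesssim v/\Delta$ rounds in (a), and $\lesssim v/\Delta^2$ rounds in (b) and (c).

The indicator part forces $N_\ell\lesssim v\sqrt{\log n}/\Delta$ in (a), and $N_\ell\lesssim v\log(n)/\Delta^2$ in (b). By (11), it accounts for the same order of rounds. The geometric series $\sum\sigma_\ell$ is $\lesssim v$ in (a) and $\lesssim\sqrt v$ in (b). This proves (a) and (b).

In (c), the indicator forces
$$N_\ell\lesssim\frac v{\Delta^2}\Big(1+\log_+\frac n{mN_\ell}\Big).$$
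Either $N_\ell\le v/\Delta^2$, or $n/(mN_\ell)\le\Delta^2/d^2$. For $\Delta>d$, both cases give $N_\ell\lesssim(v/\Delta^2)(1+\log(\Delta/d))\le v/(\Delta d)$. Each arm thus costs $\lesssim v/d$, and $mv/d=nd=\sqrt{vmn}$.

The remaining sum is $\sum_\ell\sqrt{v/N_\ell}\,\min\{n,mN_\ell\}$. It splits at $N_\ell=n/m$ into two geometric series, each $\lesssim\sqrt{vmn}$. ∎

### B.4 Proof of Theorem 6

**Condition (5).** Since $N_\ell\ge1+1/\varepsilon$, we have $S(N_\ell)\ge\zeta N_\ell^2/(2(1+\varepsilon))$. Also
$$N_\ell\ge(1+\varepsilon)^{\ell-1}N_1\ge\varepsilon\ell N_1\ge3\ell\rho/\varepsilon.$$
Hence
$$\sqrt{\frac{(1+\varepsilon)V}{4S(N_\ell)}}\le\sigma_\ell,\qquad\frac{\ell V}{\varepsilon S(N_\ell)}\le\sigma_\ell\,\frac{2\sqrt2\,\ell\rho}{\varepsilon N_\ell}\le\sigma_\ell.\tag{12}$$
Lemma 3 now gives (5).

**Pseudo-regret.** Apply (6) with $d=0$. We have $\sum_\ell1/N_\ell\lesssim1/(\varepsilon N_1)\lesssim\varepsilon/\rho$, so the third term is $\lesssim1/\varepsilon$.

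Next, $\sigma_\ell+c_\ell(n)=A/N_\ell$, where
$$A=(1+\varepsilon)\rho\big(\sqrt2+\sqrt{(1+\varepsilon)\log n}\big).$$
The indicator in $q_\ell(\Delta)$ equals one exactly when $N_\ell<A/((1-2\varepsilon)\Delta)$. The corresponding block lengths telescope, and $N_{\ell+1}\le(1+2\varepsilon)N_\ell$. Using (11) for the exponential part, we get, for a universal $C$,
$$\Delta\sum_\ell(N_{\ell+1}-N_\ell)q_\ell(\Delta)\le\frac{1+2\varepsilon}{1-2\varepsilon}A+\frac{C\rho}\varepsilon.$$
The function $(1+2\varepsilon)(1+\varepsilon)^{3/2}/(1-2\varepsilon)$ is convex on $[0,1/4]$. Checking the endpoints shows that it is at most $1+13\varepsilon$. There are at most $m-1$ suboptimal arms, so $\bar R(n)$ obeys the stated bound.

**Transients.** First blocks add at most $mN_1$ to $R(n)-\bar R(n)$. By Proposition 1(a), block $\ell+1$ of an arm adds at most $V/(\zeta N_\ell)$, even if it is truncated at epoch $n$. These blocks add at most $m\rho^2\sum_\ell1/N_\ell\lesssim m\rho$ in total. ∎

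### B.5 Proof of Theorem 7

Theorem 6 bounds the upper limit, since $\varepsilon$ is arbitrary.

For the lower limit, choose for each $n$ a policy whose worst-case regret is at most $R^*(n;\mathcal H(H))+1$. This is $O(\sqrt{\log n})$.

Fix $\Delta\in(0,1/4)$ and use the chains (4), started in state $0$. Under $\mathbb P$, let $\mu_1=1/2$ and $\mu_j=1/2-\Delta$ for $j\ge2$. Fix $j\ge2$, and let $\mathbb P'$ be the instance in which $\mu_j$ is raised to $1/2+\Delta^2$. Define
$$I=\max_\theta\operatorname{KL}\big(P_j(\theta,\cdot)\,\|\,P_j'(\theta,\cdot)\big).$$
The two transition probabilities differ by $(1-\lambda)(\Delta+\Delta^2)$. As $\Delta\to0$, they tend to $(1\pm\lambda)/2$. A second-order expansion gives
$$I=(1+O(\Delta))\frac{(1-\lambda)^2\Delta^2}{(1-\lambda^2)/2}=(1+O(\Delta))\frac{2\Delta^2}V.\tag{13}$$

Now keep $\Delta$ fixed and let $n\to\infty$. Let $N$ be the largest integer with $S(N)I\le(1-2\Delta)\log n$, so that
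$$N\sim\sqrt{\frac{2(1-2\Delta)\log n}{\zeta I}}.$$
Let $E=\{T_j(n)\le N\}$. Under $\mathbb P'$, every arm other than $j$ has gap at least $\Delta^2$. Proposition 1(b) then gives $\mathbb E'[n-T_j(n)]=O(\log n)$, and hence $\mathbb P'(E)=O(\log(n)/n)$.

Let $\Lambda$ be the sum of $\log(P_j(\theta_t,\theta_{t+1})/P'_j(\theta_t,\theta_{t+1}))$ over those of the first $S(N)$ iterations of arm $j$ that occur within $n$ epochs. On $E$, the likelihood ratio of the entire trajectory is $e^\Lambda$.

Under $\mathbb P$, the summands are bounded and have conditional means at most $I$. So $\Lambda$ is at most $(1-2\Delta)\log n$ plus a martingale of variance $O(\log n)$. By Chebyshev's inequality,
$$\mathbb P(E)\le\mathbb P\big(\Lambda>(1-\Delta)\log n\big)+n^{1-\Delta}\,\mathbb P'(E)\longrightarrow0.$$

This holds for every $j\ge2$, so $\mathbb EQ\ge(1-o(1))(m-1)N$, which tends to infinity. Proposition 1(b) gives
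$$R(n)\ge\Delta\,\mathbb EQ-mV(1+\log(1+\mathbb EQ))=(1-o(1))\Delta\,\mathbb EQ.$$
Therefore
$$\liminf_{n\to\infty}\frac{R^*(n;\mathcal H(H))}{\sqrt{\log n}}\ge(m-1)\Delta\sqrt{\frac{2(1-2\Delta)}{\zeta I}}.$$
Let $\Delta\to0$ and use (13). ∎

### B.6 Proof of Theorem 8

**Upper bounds.** The estimate $\hat\mu_{j,\ell}$ uses $N_\ell/2$ consecutive epochs, each of length at least $\zeta N_\ell/2$. By Proposition 1(a), its conditional bias is at most $8\rho^2/N_\ell^2\le4\rho/N_\ell\le\sigma_\ell$. By Lemma 4, it is conditionally sub-Gaussian with variance proxy at most
$$9(\rho^2/N_\ell^2+\kappa/N_\ell)\le\sigma_\ell^2.$$
Thus (5) holds.

Apply Lemma 11(a) with $v=5\rho$ to the blocks with $N_\ell<\rho^2/\kappa$. For the other blocks take $v=25\kappa$. Use Lemma 11(b) with $d=0$ for part (a), and Lemma 11(c) for part (b). Finally, $N_1\lesssim1+\rho$, and Proposition 1(a) gives
$$R(n)-\bar R(n)\le mN_1+m\sum_\ell\frac{2M}{\zeta N_\ell}\lesssim m(1+\rho).$$
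This proves (a) and (b).

**A testing lemma.** Write $\operatorname{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard facts that $\operatorname{Hel}$ is a metric, dominates total variation, and does not increase under measurable maps. Its square is subadditive over independent coordinates.

**Lemma 12.** *Consider a base instance with means $(\mu+\Delta,\mu,\dots,\mu)$. For each $j\ge2$, consider an alternative that changes only arm $j$ and gives it mean $\mu+2\Delta$. Suppose that, from any state, the two laws of (observation, next state) in the $i$-th round of arm $j$ satisfy $\operatorname{Hel}^2\le e_i$, where $\sum_{i\le n/m}e_i\le1/16$. Then every policy has $\bar R(n)\ge n\Delta/8$ on one of these instances.*

*Proof.* Suppose $\bar R(n)<n\Delta/8$ on the base instance. Then some $j\ge2$ has $\mathbb ET_j(n)\le n/(8(m-1))$. Put $N=\lfloor n/(2(m-1))\rfloor\le n/m$. By Markov's inequality, $E=\{T_j(n)\le N\}$ has probability at least $3/4$.

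Stop the process after round $n$, or when arm $j$ is selected for the $(N+1)$-th time, whichever comes first. The stopped process determines $E$. By backward induction over rounds, the affinity $1-\operatorname{Hel}^2/2$ between its two laws is at least $\prod_{i\le N}(1-e_i/2)\ge1-1/32$. Their total variation distance is thus at most $1/4$.

Under the alternative, $E$ therefore has probability at least $1/2$. On $E$, at least $n/2$ rounds have gap at least $\Delta$. ∎

**The instances for (c).** Let $\Delta=c\sqrt{\kappa m/n}$ for a small universal $c>0$. Put
$$D=\Big\lceil\frac1{2(1-\gamma)}\Big\rceil,\qquad L=\max\{1,\min\{M,\lfloor D/4\rfloor\}\},\qquad\eta=\Delta/D.$$
Let $f(x)=8\cos^2(4\pi x)$ on $[-1/8,1/8]$, and $f=0$ elsewhere. This is a density, and $\sqrt f$ is absolutely continuous with square-integrable derivative. Hence shifting $f$ by $\delta$ changes it by $\operatorname{Hel}^2\lesssim\delta^2$. Write $[u]$ for $u$ rounded toward zero to a multiple of $\eta$.

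All arms share one chain, whose state consists of a value and an age in $\{1,\dots,L\}$. At each transition, the chain *renews* if a coin of bias $1/L$ succeeds or if the age is $L$. A renewal draws $u\sim f$, sets the value to $[u]$, and sets the age to $1$. Otherwise the value is kept and the age increases by one.

Restricted to attainable values, this chain is finite, irreducible and aperiodic. Two copies using the same coins and draws agree after the first successful coin. Since $(1-1/L)^L\le1/2$ and $L\le M$, the instances lie in $\mathcal M(M)$.

Arm $j$ pays $\mu_j+[u]+\xi_t$, where $[u]$ is the current value and the $\xi_t\sim f$ are independent. The means are those of Lemma 12 with $\mu=1/2$. For large $n$, all rewards lie in $[0,1]$.

**Information in one epoch.** Raising $\mu_j$ by $2\Delta$ shifts the observation by $2\Delta$. The last iteration has weight at least $1-\gamma\ge1/(2D)$. The same effect is therefore obtained by shifting the last $\xi_t$ by at most $4D\Delta$. So we can always take $e_i\lesssim D^2\Delta^2$. If $D<4$, this is $\lesssim\Delta^2/\kappa$.

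Now suppose $\tau(i)\ge D\ge4$, and condition on the renewal times. They cut the last $D$ iterations of the epoch into segments. Discard the first and last segments, and let $K$ be the number that remain. The draws $u_1,\dots,u_K$ of these segments are independent of one another and of all other randomness, including the starting and next states.

These segments cover at least $D-2L\ge D/2$ iterations, each of weight at least $(1-\gamma)\gamma^{D-1}\ge(1-\gamma)/2$. Their total weight $w$ is thus at least $1/8$.

Shift each of $u_1,\dots,u_K$ by $2\Delta/w\le16\Delta$. This raises the observation by $2\Delta$, up to a rounding error of at most $2\eta$. Cancel that error by shifting the last $\xi_t$ by an amount that depends on $u_1,\dots,u_K$ and has size at most $4D\eta=4\Delta$.

The shifted variables reproduce the alternative law of (observation, next state). By subadditivity and the triangle inequality, their law is within $\operatorname{Hel}^2\lesssim(K+1)\Delta^2$ of the original.

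In $D$ iterations there are on average at most $D/L$ successful coins, and there are at most $D/L+1$ forced renewals. Hence $\mathbb EK+1\lesssim D/L\lesssim1/\kappa$. Averaging over the renewal times gives $e_i\lesssim\Delta^2/\kappa$.

**Conclusion.** At most $D$ pulls have $\tau(i)<D$. Therefore
$$\sum_{i\le n/m}e_i\lesssim\frac{n\Delta^2}{m\kappa}+D^3\Delta^2=c^2+o(1).$$
For small $c$ and large $n$, Lemma 12 gives $\bar R(n)\ge c\sqrt{\kappa mn}/8$ on one of the instances. Proposition 1(a), applied to single epochs, gives $|R(n)-\bar R(n)|\le2mM(1+\log n)=o(\sqrt n)$. This proves (c). ∎

### B.7 Proof of Theorem 9

(a) We may assume $n\ge k_0$, since $R(n)\le n$. Let $\sigma_\ell$ be the scales computed for $V=1$. The two quantities bounded in (12) grow at most linearly in $V$. So on $\mathcal H(H)$, condition (5) holds with the scales $V\sigma_\ell$, and hence also with $\varphi(n)\sigma_\ell$.

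Charge $8k_0$ for the first $8k_0$ epochs. Every later epoch outside the first blocks lies in a block chosen at a time $k'\ge k_0$, when the multiplier was between $V$ and $\varphi(n)$. The proof of Proposition 5 therefore applies, with $\varphi(n)\sigma_\ell$ in Case 1 and $V\sigma_\ell\le\varphi(n)\sigma_\ell$ in Case 2.

Since $N_1\le96$, Lemma 11(a) gives
$$\bar R(n)\lesssim k_0+m+m\varphi(n)\sqrt{\log(n)/\zeta}.$$
By Proposition 1(a), transients add at most $mN_1+m\sum_\ell V/(\zeta N_\ell)\lesssim mV$.

(b) Take the one-state instance in which arm 1 always pays $1/2$ and all other arms pay $0$. Suppose a policy has regret $O(\sqrt{\log n})$ on it. Then for some constant $K$ and all $n$, the event $E=\{T_2(n)\le N\}$ with $N=\lfloor K\sqrt{\log n}\rfloor$ has probability at least $1/2$. Since $S(N)\le(\tau_0+\zeta)K^2\log n$, we can fix $\eta\in(0,1)$ such that $(1-\eta)^{S(N)}\ge n^{-1/2}$ for all $n$.

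Define a second instance on $\{0,1\}$. Arm 2 pays the state and has $P_2(0,1)=\eta$ and $P_2(1,0)=\eta/3$, so $\mu_2=3/4$. The other arms pay as before. Their transition rows and the initial distribution all equal $(1-\eta,\eta)$.

As long as arm 2 has paid only zeros, its next iteration pays zero with probability $1-\eta$, whatever the policy has observed. Until it first pays one, the observations agree with those of the first instance. Hence $E$ now has probability at least $(1-\eta)^{S(N)}/2\ge n^{-1/2}/2$.

Every other arm has gap at least $1/4$. By Proposition 1(b), this fixed instance has
$$R(n)\ge\frac{n-N}{8\sqrt n}-O(\log n),$$
which is not $O(\sqrt{\log n})$. ∎

### B.8 Proof of Theorem 10

In this proof rounds are iterations, and $T_j$ and $\bar R$ are counted accordingly.

**Upper bound.** If $T<mV$, then $R_{\rm it}(T)\le T\le\sqrt{VmT}$. So assume $T\ge mV$.

Let $i_1\ge2$ be the least integer with $S(i_1)\ge V$. Use the estimator of Lemma 3, $\varepsilon=1/4$, and
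$$N_\ell=S(2^{\ell-1}i_1),\qquad\sigma_\ell=2\sqrt{V/N_\ell},\qquad a_\ell=mN_\ell.$$
All blocks end at epoch boundaries. For $i\ge2$ we have $2\le S(2i)/S(i)\le6$. Consequently $2\le N_{\ell+1}/N_\ell\le6$, $N_\ell\ge2^{\ell-1}V$, and $N_1\le\max\{2\tau_0+\zeta,6V\}$.

Since $\ell\,2^{-(\ell-1)/2}\le2$, we have $\ell V/N_\ell\le\sigma_\ell$. Lemma 3, with its parameter $\varepsilon$ set to $1$, then gives (5). Lemma 11(c) yields
$$\bar R(T)\lesssim\sqrt{VmT}+m(V+\tau_0+\zeta).$$

By (3), each block adds at most $V$ to $R_{\rm it}-\bar R$. Arm $j$ begins $\lesssim1+\sqrt{T_j/V}$ blocks by time $T$. By the Cauchy–Schwarz inequality, the total addition is $\lesssim mV+\sqrt{VmT}$. Finally, $mV\le\sqrt{VmT}$.

**Lower bound.** Use the chains (4), started in state $0$, with the means of Lemma 12 for $\mu=1/2$ and $\Delta=\sqrt{Vm/T}/16$. Bounding $\operatorname{Hel}^2$ by the chi-squared divergence, we may take
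$$e_i=\frac{4\Delta^2(1-\lambda)^2}{(1-\lambda^2)/4}=\frac{16\Delta^2}V=\frac m{16T}.$$
So on one of the instances, $\bar R(T)\ge\sqrt{VmT}/128$.

Whichever arm $j$ is played at iteration $t$, we have $\mu_j-\theta_t=(H+1)\,\mathbb E[\theta_{t+1}-\theta_t\mid\text{past}]$. Summing over $t$ gives $R_{\rm it}(T)-\bar R(T)=(H+1)\,\mathbb E\theta_{T+1}\ge0$. ∎
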